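# The Limits of Graph Reduction for Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to minimize a sum of submodular functions is to replace each component with a gadget on an enlarged ground set. The gadget is either a graph or a sum of submodular functions of smaller support. Some four-element submodular functions are known to have no exact graph gadget. This leaves open whether some fixed support size always suffices, and whether graphs suffice up to a constant factor. We answer both questions for gadgets of unlimited size. For every $n\ge4$ we give a submodular function on $n$ elements that cannot be modeled by components on $n-1$ elements, so the hierarchy of support sizes is strict from three onward. We then show that the optimal factor for approximating nonnegative submodular functions by graph cuts is $\Theta(n)$. The previous bounds were a constant and $O(n^2)$. Finally, we prove a lower bound of $\tilde\Omega(n^{1/3})$ even for matroid rank functions and for symmetric hyperedge cut penalties.

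## 1 Introduction

Let $V$ be a set of $n$ elements. A function $f\colon 2^V\to\mathbb R$ is *submodular* when $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T\subseteq V$. Many tasks in computer vision and hypergraph clustering ask for the minimum of a decomposable function

$$f(S)=\sum_{e\in E}f_e(S\cap e),$$

where each component $f_e$ is submodular on its support $e$. A common strategy is to replace every component by a small graph with auxiliary nodes and solve one minimum $s$-$t$ cut problem [15, 16, 22]. Veldt, Benson, and Kleinberg [21] showed that approximation makes this strategy much more efficient for cardinality-based components. A component on $k$ elements can be modeled within a factor $1+\varepsilon$ using $O(\varepsilon^{-1}k\log k)$ edges.

This paper asks how far the strategy extends to other submodular functions. Živný, Cohen, and Jeavons [23] found a function on four elements with no exact graph model. Their example leaves two ways in which gadgets could still be universal. First, there might be a constant $r$ such that every submodular function can be assembled from components on $r$ elements. That would be nearly as useful as a graph model, since sums of such components can be minimized with maximum flow computations [1]. Second, every submodular function might have a good *approximate* graph model, in the sense of [21].

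We rule out both possibilities and determine the optimal bound in each case.

* **Support sizes cannot be reduced at all.** For every $n\ge4$, an explicit submodular function on $n$ elements cannot be modeled by submodular components on $n-1$ elements (Theorem 2).
* **The optimal approximation factor for graph reduction is $\Theta(n)$.** Some nonnegative submodular functions require a factor $(n-1)/8$ (Theorem 4), and a factor $2n+2$ is always achievable (Theorem 5). Components on $r$ elements still require a factor $\Omega(n/r)$ (Corollary 6).
* **Monotone and symmetric functions also require a polynomial factor.** The lower bound for these classes is $\Omega(n^{1/3}/\log^{4/3}n)$ (Theorem 8).

All lower bounds are unconditional and allow any number of auxiliary nodes.

## 2 Background on Gadget Reductions

Let $G$ be a directed graph with nonnegative capacities on the nodes $V\cup\mathcal A\cup\{s,t\}$, where $\mathcal A$ is a finite set of auxiliary nodes. Following [21], the function modeled by $G$ is

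$$h_G(S)=\min_{T\subseteq\mathcal A}\mathbf{cut}_G(\{s\}\cup S\cup T).$$

**Definition 1.** The graph $G$ is an *$\alpha$-reduction* of $f$ if $f(S)\le h_G(S)\le\alpha f(S)$ for all $S\subseteq V$.

**Definition 2.** An *$r$-gadget* is a function $F(X)=\sum_eF_e(X\cap e)$ on subsets of $V\cup\mathcal A$, where every $F_e$ is real-valued and submodular and $|e|\le r$. It *models* the function $h_F(S)=\min_{T\subseteq\mathcal A}F(S\cup T)$.

Every graph is a 2-gadget. We write $S+i$ and $S-i$ for adding and removing one element.

**Exact reductions.** Up to an additive constant, graphs model all submodular functions on three elements [4, 16] and all concave functions of cardinality [15, 22]. They do not model all submodular functions on four elements [23]. To our knowledge, it was not known whether 4-gadgets model every submodular function. Infinite hierarchies are known for other classes, such as finite-valued max-closed functions [7]. The analogous question for counting, where minimization is replaced by summation, is raised in [5].

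**Approximate reductions.** Devanur et al. [9] showed that without auxiliary nodes the optimal factor is $n^2/4$, for nonnegative functions vanishing on $\emptyset$ and $V$. Lower bounds of $\Omega(n^{1/3}/\log^2n)$ are known for two special kinds of gadget, namely coverage functions [9] and hypergraph cut functions [3]. Both kinds have approximate descriptions of polynomial size, whereas the matroids of Balcan and Harvey [2] do not. That reasoning does not apply to general gadgets, whose size is unrestricted.

Proofs of all results appear in the appendix.

## 3 Exact Reductions and the Support Size Hierarchy

### 3.1 Removing auxiliary nodes

Our approach is to find functions for which auxiliary nodes are of no use. Call $S,T$ a *modular pair* for $f$ if $f(S)+f(T)=f(S\cap T)+f(S\cup T)$. Modular pairs constrain every auxiliary node, much as they constrain single-element extensions of a matroid [8].

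**Definition 3.** A *pattern* for $f$ is a pair of families with $\mathcal U\cup\mathcal D=2^V$ such that:

1. $\mathcal U$ is closed under supersets and under intersections of modular pairs;
2. $\mathcal D$ is closed under subsets and under unions of modular pairs.

The function $f$ is *rigid* if in every pattern one of the following holds: $\emptyset\in\mathcal U$; or $V\in\mathcal D$; or there is an $i\in V$ with $\{i\}\in\mathcal U$ and $V-i\in\mathcal D$.

Here $\mathcal U$ stands for the inputs on which an auxiliary node can be included in an optimal solution, and $\mathcal D$ for those on which it can be left out. Rigidity says that the node can be replaced by a constant or by a copy of one input.

**Lemma 1.** *If a rigid function is modeled by an $r$-gadget, then it is a sum of submodular functions that each depend on at most $r$ elements of $V$.*

### 3.2 Functions that no gadget simplifies

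Let $V=\{1,\dots,n\}$ with $n\ge4$. Obtain a graph $\Gamma$ from the complete graph on $V$ by deleting the edge $\{1,2\}$, and also the edge $\{3,4\}$ if $n\ge5$. Define

$$
f_n(S)=\begin{cases}0&S=\emptyset,\\ 2&|S|=1,\\ 3&S\text{ is an edge of }\Gamma,\\ 4&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *For every $n\ge4$, the function $f_n$ is monotone and submodular, and no $(n-1)$-gadget models it.*

Thus $(r+1)$-gadgets model strictly more functions than $r$-gadgets for every $r\ge3$. In particular, no finite collection of submodular functions generates all the others. The function $f_4$ is the example of [23] plus a modular function. All cases $n\ge5$ are new.

## 4 Optimal Bounds for Approximate Reductions

### 4.1 A linear lower bound

Our lower bound uses an inequality that holds for graphs because flows decompose into paths.

**Lemma 3.** *Let $B,A_1,\dots,A_m\subseteq V$ and $\lambda_1,\dots,\lambda_m\ge0$. Suppose that for all $u\in B$ and $v\in V\setminus B$, the sets $A_j$ containing $u$ but not $v$ have total weight $\sum\lambda_j\ge1$. Then every graph $G$ satisfies*

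$$h_G(B)\le h_G(\emptyset)+h_G(V)+\sum_j\lambda_jh_G(A_j).$$

Submodular functions can violate this inequality badly. Given a real matrix $M$ with row set $R$ and column set $C$, let $V$ be the disjoint union of $R$ and $C$ and put

$$f_M(S)=\operatorname{rank}M[S\cap R,\;C\setminus S].$$

The hypothesis of Lemma 3 with $B=R$ asks for a fractional cover of $M$ by submatrices. A matrix of full rank can have a very cheap cover by submatrices of rank at most one. Razborov [19] used this gap between rank and covering to prove lower bounds for monotone formulas, and the second example below is his disjointness matrix.

**Theorem 4.** *For every $n\ge4$, there is a nonnegative submodular function on $n$ elements for which every $\alpha$-reduction has $\alpha\ge(n-1)/8$. There is also a submodular function with values in $\{1,\dots,n\}$ that requires $\alpha\ge n/2^{O(\sqrt{\log n})}$.*

The second statement shows that the exponent does not depend on the function having zeros.

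### 4.2 A matching reduction

A linear factor can be achieved with very simple graphs. An *out-star* consists of one auxiliary node with a single incoming edge and any number of outgoing edges. All these edges have the same capacity, and their other endpoints lie in $V\cup\{s,t\}$. An *in-star* is defined by reversing the directions.

**Theorem 5.** *Every nonnegative submodular function on $n$ elements has a $(2n+2)$-reduction consisting of in-stars and out-stars. It also has a $(3n+3)$-reduction with $O(n^2\log n)$ auxiliary nodes and $O(n^3\log n)$ edges.*

As in Moitra's construction of vertex sparsifiers [18], duality reduces the task to building a graph that dominates $f$ everywhere and is accurate on average over a given distribution. We do this by balancing the distribution over pairs of elements in two ways, once by rows and once by columns. The row loads determine the shapes of the out-stars and the column loads determine their capacities. For in-stars the roles are exchanged.

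Theorems 4 and 5 show that, in the worst case, graphs of polynomial size are as good as arbitrary graphs up to a constant factor. Applying Theorem 5 to each component of a gadget also extends every lower bound to larger supports.

**Corollary 6.** *If $F$ is an $r$-gadget with $h_F\ge0$, then $h_F$ has a $(2r+2)$-reduction. Consequently, for the first function $f$ in Theorem 4, any $r$-gadget with $f\le h_F\le\alpha f$ has $\alpha\ge (n-1)/(16r+16)$.*

### 4.3 Monotone and symmetric functions

Hyperedge cut penalties are usually symmetric, meaning that $f(S)=f(V\setminus S)$ [22]. Many other objectives are monotone. The functions $f_M$ above are neither, so for these classes we prove a second inequality. It says that a graph which is cheap on a pseudorandom family of sets is cheap on average over any family of the same density.

**Lemma 7.** *Let $n\ge8$, $N\ge600$, $\tau\ge1$, and $1\le q\le n$ be integers, and let $|V|\le n$. Suppose that $A_1,\dots,A_N\subseteq V$ satisfy the following for a uniformly random index $i$:*

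1. *$1/(2q)\le\Pr[v\in A_i]\le2/q$ for every $v\in V$;*
2. *$\Pr[u,v\in A_i]\le2/q^2$ for all $u\ne v$;*
3. *$\Pr[\,|A_i\cap K|>\tau\,]\le n^{-4}$ for every $K\subseteq V$ with $|K|\le q$.*

*Let $B$ be any random set with $\Pr[v\in B]\le2/q$ for all $v$. Then every graph $G$ satisfies*

$$\mathbb E\Big[\min_{S\supseteq B}h_G(S)\Big]\le(16\tau+632)\,\mathbb E\big[h_G(A_i)\big].$$

The proof labels each node by the set of optimal cuts that contain it, and builds a cut for $B$ from these labels by a Lipschitz map. Lipschitz extension plays a similar role for undirected vertex sparsifiers [17]. Here the map must also be monotone, because edges are directed. Balcan–Harvey matroids violate the inequality by a polynomial factor.

**Theorem 8.** *There is a matroid rank function on $n$ elements for which every $\alpha$-reduction has $\alpha=\Omega(n^{1/3}/\log^{4/3}n)$. The same bound holds for a symmetric submodular function that vanishes on $\emptyset$.*

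By Corollary 6, these bounds hold for $r$-gadgets after division by $2r+2$.

## 5 Comparison with Previous Bounds

Table 1 collects the bounds for gadgets of unlimited size. The earlier lower bounds are those implied by the four-element example of [23]. Theorem 8 also extends the bounds of [3, 9] from coverage and hypergraph cut functions to all graph gadgets.

**Table 1.** Worst-case bounds over submodular functions on $n\ge4$ elements.

| Quantity | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Support size for exact modeling | $4$ | $n$ | exactly $n$ |
| Graph factor, nonnegative $f$ | constant $>1$ | $O(n^2)$ [9] | $\Theta(n)$ |
| Graph factor, monotone $f$ | constant $>1$ | $O(\sqrt n\log n)$ [9, 13] | $\tilde\Omega(n^{1/3})$ |
| Graph factor, symmetric $f$ | constant $>1$ | $n-1$ [9] | $\tilde\Omega(n^{1/3})$ |

## 6 Conclusion and Discussion

Cardinality-based components have exact graph models and sparse, arbitrarily accurate approximate ones. General submodular components behave very differently. Their supports cannot always be shrunk by even one element, and their best graph models can lose a linear factor.

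Our results have three limitations. The lower bounds concern gadgets that represent a function on all inputs, so they do not constrain algorithms that solve an adaptive sequence of cut problems. The reduction in Theorem 5 comes from a linear program of exponential size, and we do not give an efficient construction from value queries. We also do not prove an upper bound matching Theorem 8. A natural next step is to extend the rigidity argument to the counting setting of [5], where limits of gadgets are allowed.

## A Proofs for Exact Reductions

### A.1 Removing auxiliary nodes

**Proof of Lemma 1.** Let $F$ be an $r$-gadget modeling $f$. Say that $X\subseteq V\cup\mathcal A$ is *optimal for* $S$ if $X\cap V=S$ and $F(X)=f(S)$. Suppose $X$ and $Y$ are optimal for the two sets of a modular pair $S,T$. Then

$$f(S)+f(T)\ge F(X\cap Y)+F(X\cup Y)\ge f(S\cap T)+f(S\cup T),$$

and the two ends are equal. Hence $X\cap Y$ is optimal for $S\cap T$, and $X\cup Y$ is optimal for $S\cup T$.

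Fix $x\in\mathcal A$. Let $\mathcal U$ be the family of sets that have an optimal solution containing $x$. Let $\mathcal D$ be the family of sets that have an optimal solution avoiding $x$. Nested sets always form a modular pair, so the preceding paragraph gives all the closure properties in Definition 3. Thus $(\mathcal U,\mathcal D)$ is a pattern.

By rigidity, at least one of the following substitutions is available.

* If $\emptyset\in\mathcal U$, always include $x$.
* If $V\in\mathcal D$, always exclude $x$.
* If $\{i\}\in\mathcal U$ and $V-i\in\mathcal D$, include $x$ exactly when $i$ is included.

In each case every $S$ keeps an optimal solution, so the new gadget still models $f$. Fixing a variable or identifying two variables preserves submodularity and does not increase any support size. Repeating the step removes all auxiliary nodes. ∎

### A.2 The hierarchy is strict

**Proof of Theorem 2.** Write $f=f_n$. Monotonicity is clear. For submodularity it suffices to check

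$$f(K+i)+f(K+j)\ge f(K)+f(K+i+j)$$

for distinct $i,j\notin K$. For $|K|=0$, $|K|=1$, and $|K|\ge2$, the left side is at least $4$, $6$, and $8$ respectively, and the right side is at most the same number.

We use three kinds of modular pairs:

* **(M1)** the two singletons of a non-edge of $\Gamma$, since $2+2=0+4$;
* **(M2)** two edges sharing a vertex, since $3+3=2+4$;
* **(M3)** two sets containing a common non-edge, since all four values are $4$.

The non-edges of $\Gamma$ are pairwise disjoint, and vertex $n$ is adjacent to all others. To prove rigidity, let $(\mathcal U,\mathcal D)$ be a pattern with $\emptyset\notin\mathcal U$. Call a vertex $i$ *marked* if $\{i\}\in\mathcal U$.

*At most one vertex is marked.* Every edge at a marked vertex is in $\mathcal U$. By (M2), a common neighbor of two marked vertices is therefore marked. Suppose two vertices are marked. Then $n$ is marked, together with some $j\ne n$. If $n=4$ and $j\in\{1,2\}$, then $3$ is marked too, and we replace $j$ by $3$. Now some non-edge avoids $j$. Both of its ends are common neighbors of $j$ and $n$, so both are marked. Then (M1) gives $\emptyset\in\mathcal U$, a contradiction.

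*If no vertex is marked, then $V\in\mathcal D$.* By (M2), the edges in $\mathcal U$ are pairwise disjoint. Every edge of $\Gamma$ lies in a triangle through $n$. If the edge is in $\mathcal U$, then the other two sides of that triangle are outside $\mathcal U$ and hence in $\mathcal D$. Their union is in $\mathcal D$ by (M2), and so is the edge itself, as a subset of that union. Therefore all edges are in $\mathcal D$. By (M2), $\{1,2,k\}\in\mathcal D$ for every $k\ge3$. Repeated use of (M3) gives $V\in\mathcal D$.

*If $i$ is the only marked vertex, then $V-i\in\mathcal D$.* Any edge avoiding $i$ has an end $j$ adjacent to $i$. If the edge were in $\mathcal U$, intersecting it with $\{i,j\}$ would mark $j$. So all edges avoiding $i$ are in $\mathcal D$. Suppose a non-edge $\{a,b\}$ avoids $i$. Then (M2) gives $\{a,b,k\}\in\mathcal D$ for all $k\notin\{a,b,i\}$, and (M3) gives $V-i\in\mathcal D$. Otherwise $n=4$ and $i\in\{1,2\}$. In this case $V-i$ is a triangle, which is in $\mathcal D$ by (M2).

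Hence $f$ is rigid. If an $(n-1)$-gadget modeled $f$, then by Lemma 1, $f$ would be a sum of functions that each ignore some element. Each such function $g$ satisfies $\sum_S(-1)^{|S|}g(S)=0$. However, if $\Gamma$ has $m$ edges, then

$$\sum_S(-1)^{|S|}f(S)=\sum_S(-1)^{|S|}\big(f(S)-4\big)=-4+2n-m.$$

This equals $-1$ for $n=4$ and $-(n-1)(n-4)/2$ for $n\ge5$. It is never zero, which is a contradiction. ∎

## B Proofs for Approximate Reductions

Lower bounds are preserved when we add dummy elements to the ground set, because merging the dummies into $t$ gives a reduction of the original function.

### B.1 The linear lower bound

**Proof of Lemma 3.** By the max-flow min-cut theorem and path decomposition [11], there is a feasible flow of value $h_G(B)$ on paths from $B+s$ to $(V\setminus B)+t$. Fix a cut attaining $h_G(A)$ for each of the sets $A=\emptyset,V,A_1,\dots,A_m$. Give these cuts the weights $1,1,\lambda_1,\dots,\lambda_m$.

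A path starting at $s$ crosses the cut for $\emptyset$. A path ending at $t$ crosses the cut for $V$. A path from $u\in B$ to $v\in V\setminus B$ crosses the cut for every $A_j$ containing $u$ but not $v$. So every path crosses cuts of total weight at least one in the forward direction. The flow on the paths crossing a given cut is at most its capacity. Summing over the weighted cuts proves the inequality. ∎

**Proof of Theorem 4.** Associate each row of $M$ with its vector in $\mathbb R^C$, and each column with the corresponding unit vector. The vectors associated with $S$ span a space of dimension $|S\cap C|+f_M(S)$. Dimension of span is submodular and $|S\cap C|$ is modular, so $f_M$ is submodular. Also $f_M(\emptyset)=f_M(V)=0$.

A submatrix $X\times Y$ corresponds to the set $X\cup(C\setminus Y)$. This set contains row $u$ but not column $v$ exactly when $(u,v)\in X\times Y$. We apply Lemma 3 with $B=R$ to matrices of order $d=\lfloor n/2\rfloor$.

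*First function.* Let $M$ have zeros on the diagonal and ones elsewhere, and let $f=f_M$. The eigenvalues of $M$ are $d-1$ and $-1$, so $f(R)=d$.

Cover each diagonal entry by itself with weight one. These submatrices have rank zero. For a uniformly random $X\subseteq\{1,\dots,d\}$, the submatrix $X\times\overline X$ has rank at most one and contains any given off-diagonal entry with probability $1/4$. Give these submatrices equal weights summing to $4$. For any $\alpha$-reduction $G$, Lemma 3 gives

$$d\le h_G(R)\le4\alpha,$$

so $\alpha\ge(n-1)/8$.

*Second function.* Let $k=\lceil\sqrt{\log_2n}\,\rceil$ and $m=4^k$. Index the rows and columns of a matrix $D$ by the subsets of $\{1,\dots,m\}$ of size at most $k$. Let $D_{PQ}=1$ if $P\cap Q=\emptyset$, and $D_{PQ}=0$ otherwise.

Since $D_{PQ}=\sum_{T\subseteq P\cap Q}(-1)^{|T|}$, we have $D=Z\Sigma Z^{\mathsf T}$, where $Z$ is the unitriangular inclusion matrix and $\Sigma$ is diagonal with entries $\pm1$. Thus $D$ is nonsingular. Its order is at least $(m/k)^k\ge2^{k^2}\ge n$, so it has a nonsingular submatrix $M$ of order $d$. Let $f=1+f_M$.

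The zeros of $M$ are covered by the $m$ zero submatrices $\{P\ni i\}\times\{Q\ni i\}$, on which $f=1$. For a uniformly random $W\subseteq\{1,\dots,m\}$, the submatrix $\{P\subseteq W\}\times\{Q\subseteq\overline W\}$ has $f\le2$. It contains any given nonzero entry with probability at least $4^{-k}$. Lemma 3 gives

$$d\le\alpha\,(2+m+2\cdot4^k)\le4^{k+1}\alpha,$$

so $\alpha\ge n/2^{O(\sqrt{\log n})}$. ∎

### B.2 The matching reduction

**Proof of Theorem 5.** For $S\subseteq V$, write $X_S=S+s$ and $Y_S=(V\setminus S)+t$. Throughout, $(u,v)$ ranges over pairs with $u\in V+s$, $v\in V+t$, and $u\ne v$.

A unit out-star from $u$ to a set $T$ models the indicator that $u\in X_S$ and $T\cap Y_S\ne\emptyset$. A unit in-star from $T$ to $v$ models the indicator that $v\in Y_S$ and $T\cap X_S\ne\emptyset$. Let $\mathcal C$ be the cone generated by these finitely many functions.

*Step 1: duality.* For weights $\mu\colon2^V\to\mathbb R_{\ge0}$, write $\mu(g)=\sum_S\mu(S)g(S)$. It suffices to find, for every $\mu$, a function $H\in\mathcal C$ with

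$$H\ge f\qquad\text{and}\qquad\mu(H)\le(2n+2)\,\mu(f).\tag{1}$$

Indeed, suppose the polyhedra $\{H\in\mathcal C:H\ge f\}$ and $\{H:H\le(2n+2)f\}$ were disjoint. Some linear functional $\mu$ would then be strictly larger on the first than on the second. It would be nonnegative because the second polyhedron is closed downward. This contradicts (1).

*Step 2: a connectivity function.* For disjoint nonempty sets $X\subseteq V+s$ and $Y\subseteq V+t$, let

$$\kappa(X,Y)=\min\{f(T):X-s\subseteq T\subseteq V\setminus Y\}.$$

Set $\kappa(X,Y)=0$ if either set is empty. Then $\kappa$ is nonnegative and nondecreasing in both arguments, and $\kappa(X_S,Y_S)=f(S)$. It also satisfies the inequality familiar from linking systems [20]:

$$\kappa(X,Y)+\kappa(X',Y')\ge\kappa(X\cup X',Y\cap Y')+\kappa(X\cap X',Y\cup Y').\tag{2}$$

When all four sets are nonempty, this follows by taking the union and intersection of two minimizers. When one is empty, it follows from monotonicity.

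Taking $X=X'$ or $Y=Y'$ in (2) shows that $\kappa$ is submodular, and hence subadditive, in each argument. Taking $X\subseteq X'$ and $Y\subseteq Y'$ shows that increments in one argument can only grow when the other argument grows.

*Step 3: balanced loads.* Fix $\mu$. For every $S$ and every $u\in X_S$, split the amount $\mu(S)$ among the pairs $(u,v)$ with $v\in Y_S$. Let $a_{uv}$ be the total received by $(u,v)$, and choose the splitting to minimize $\sum a_{uv}^2$. These loads form a lexicographically optimal base in the sense of [12]. The amount for $(S,u)$ goes only to those $v$ that minimize $a_{uv}$ over $Y_S$, since otherwise a small shift would lower the sum of squares.

Symmetrically, for every $S$ and every $v\in Y_S$, split $\mu(S)$ into amounts $\beta_{S,v}(u)$ for $u\in X_S$. Put $b_{uv}=\sum_S\beta_{S,v}(u)$ and minimize $\sum b_{uv}^2$. Then $\beta_{S,v}(u)>0$ only if $u$ minimizes $b_{uv}$ over $X_S$.

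Define the nonincreasing functions

$$P_u(\theta)=\kappa\big(\{u\},\{v:b_{uv}\ge\theta\}\big),\qquad Q_v(\theta)=\kappa\big(\{u:a_{uv}\ge\theta\},\{v\}\big),$$

and let

$$H(S)=\sum_{u\in X_S}\max_{v\in Y_S}P_u(a_{uv})+\sum_{v\in Y_S}\max_{u\in X_S}Q_v(b_{uv}).\tag{3}$$

For nonnegative numbers $c_v$, the quantity $\max_{v\in Y}c_v$ is the integral over $\theta>0$ of the indicator that $Y$ meets $\{v:c_v>\theta\}$. Hence $H\in\mathcal C$.

*Step 4: $H\ge f$.* Start from $(X,Y)=(X_S,Y_S)$. While both sets are nonempty, let $\theta$ be the smallest of all the numbers $a_{uv}$ and $b_{uv}$ with $(u,v)\in X\times Y$.

If $\theta=a_{uv}$, then $b_{uv'}\ge\theta$ for every $v'\in Y$. Therefore

$$\kappa(X,Y)\le\kappa(X-u,Y)+\kappa(\{u\},Y)\le\kappa(X-u,Y)+P_u(a_{uv}),$$

and we delete $u$ from $X$. If instead $\theta=b_{uv}$, we delete $v$ from $Y$ at a cost of at most $Q_v(b_{uv})$. Each element is deleted at most once, and its cost is at most its term in (3). At the end $\kappa(X,Y)=0$, so $f(S)\le H(S)$.

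*Step 5: the average cost.* Let $H_1$ denote the first sum in (3). Each maximum in $H_1$ is attained at every $v$ that minimizes $a_{uv}$ over $Y_S$. Step 3 therefore gives

$$\mu(H_1)=\sum_{u,v}a_{uv}P_u(a_{uv}).$$

Fix a tie-breaking order on $V+t$. For each $u$, list the elements $v$ by decreasing $b_{uv}$, and let $L_{uv}$ be the set listed before $v$. Put

$$y_{uv}=\kappa(\{u\},L_{uv}+v)-\kappa(\{u\},L_{uv})\ge0.$$

For every $\theta\ge0$,

$$\theta P_u(\theta)=\theta\sum_{v:\,b_{uv}\ge\theta}y_{uv}\le\sum_vb_{uv}y_{uv}.$$

Each $u$ is the first entry of at most $n+1$ pairs, so

$$\mu(H_1)\le(n+1)\sum_{u,v}b_{uv}y_{uv}.\tag{4}$$

Now fix $S$. For $v\in Y_S$ let $m_v=\min_{u\in X_S}b_{uv}$. List $Y_S$ by decreasing $m_v$, with the same tie-breaking order, and let $Y_{<v}$ be the set listed before $v$.

Suppose $\beta_{S,v}(u)>0$, so that $b_{uv}=m_v$. Every $v'\in Y_{<v}$ satisfies $b_{uv'}\ge m_{v'}\ge m_v=b_{uv}$. If equality holds throughout, then $v'$ precedes $v$ in the tie-breaking order. Thus $Y_{<v}\subseteq L_{uv}$. The two consequences of (2) now give

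$$y_{uv}\le\kappa(\{u\},Y_{<v}+v)-\kappa(\{u\},Y_{<v})\le\kappa(X_S,Y_{<v}+v)-\kappa(X_S,Y_{<v}).$$

Multiply by $\beta_{S,v}(u)$ and sum over $u\in X_S$ and $v\in Y_S$. The right side telescopes to $\mu(S)f(S)$. Summing over $S$ gives $\sum b_{uv}y_{uv}\le\mu(f)$.

By (4), $\mu(H_1)\le(n+1)\mu(f)$. Exchanging the two arguments of $\kappa$ gives the same bound for the second sum in (3). This proves (1).

*Step 6: sparsity.* Take the resulting $(2n+2)$-reduction. The out-stars from $u$ contribute zero if $u\notin X_S$. Otherwise they contribute the cut value of $Y_S$ in a weighted hypergraph with hyperedges $T+u$. The in-stars into a given $v$ behave symmetrically.

Chen, Khanna, and Nagda [6] proved that every weighted hypergraph on $k$ nodes has a reweighted subhypergraph with $O(\varepsilon^{-2}k\log k)$ hyperedges that preserves all cuts within $1\pm\varepsilon$. Apply this with $\varepsilon=1/5$ to each of the $2n+2$ groups of stars, and multiply all capacities by $5/4$. The approximation factor grows by at most $3/2$. There remain $O(n^2\log n)$ stars, each with $O(n)$ edges. ∎

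**Proof of Corollary 6.** For a submodular $g$ with $g(\emptyset)=0$, a *base* is a vector $z$ with $z(X)\le g(X)$ for all $X$ and with equality on the whole ground set. We use two standard facts [10, 14]. Every base of a sum is a sum of bases of the summands. Moreover, some base $z$ of $g$ satisfies $\min_Xz(X)=\min_Xg(X)$.

Apply these facts to $F-F(\emptyset)$. We obtain bases $z_e$ of $F_e-F_e(\emptyset)$, supported on $e$, whose sum $z$ satisfies $F(\emptyset)+\min_Xz(X)=\min F\ge0$. Write

$$F(X)=\sum_e\big[F_e(X\cap e)-F_e(\emptyset)-z_e(X\cap e)\big]+\big[F(\emptyset)+z(X)\big].$$

The last bracket is a nonnegative modular function, which is modeled exactly by edges incident to $s$ or $t$. Every other bracket is nonnegative and submodular on at most $r$ elements. Replace each of them by its $(2r+2)$-reduction, using fresh auxiliary nodes. Minimizing over $\mathcal A$ gives $h_F\le h_G\le(2r+2)h_F$. The second claim follows from Theorem 4. ∎

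### B.3 An inequality for pseudorandom families

**Proof of Lemma 7.** Let $[N]=\{1,\dots,N\}$ and $N_v=\{i:v\in A_i\}$, so that $|N_v|\ge N/(2q)$. Write $\langle x\rangle=\min\{1,\max\{0,x\}\}$. For $I\subseteq[N]$ define

$$
\begin{aligned}
\rho_v(I)&=\frac{|I\cap N_v|}{|N_v|}, &
w_v(I)&=\langle4\rho_v(I)-1\rangle,\\
o_i(I)&=\Big\langle\sum_{v\in A_i}w_v(I)-\tau\Big\rangle, &
\sigma_v(I)&=\frac1{|N_v|}\sum_{i\in N_v}\max\{\mathbf 1[i\in I],\,o_i(I)\},\\
z_v(I)&=\langle4\sigma_v(I)-3\rangle, &
\phi_B(I)&=\min\Big\{1,\ \frac{600|I|}{N}+\sum_{v\in B}z_v(I)\Big\}.
\end{aligned}
$$

Informally, $z_v$ tests whether $I$ contains most of $N_v$. An index $i$ that could influence too many of these tests has $o_i=1$ and is counted as already present.

All six functions are nondecreasing in $I$. We have $\phi_B(\emptyset)=0$, $\phi_B([N])=1$, and $\phi_B(N_v)=1$ for $v\in B$. We claim that for $I'=I+j$,

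$$\mathbb E_B\big[\phi_B(I')-\phi_B(I)\big]\le\frac{16\tau+632}{N}.\tag{5}$$

If $|I|\ge N/600$, both values are one. So assume $|I|<N/600$, which implies $|I'|\le N/300$.

*Few indices have $o_i>0$.* Let $K=\{v:w_v(I')>0\}$. Suppose $K$ has a subset $K'$ of size $q$, and put $\xi_i=|A_i\cap K'|$. Conditions 1 and 2 give

$$\sum_{i\in I'}\xi_i=\sum_{v\in K'}|I'\cap N_v|\ge\frac N8,\qquad\sum_{i\in[N]}\xi_i^2\le4N.$$

Cauchy–Schwarz then gives $|I'|\ge N/256$, a contradiction. So $|K|<q$. Every index in $O=\{i:o_i(I')>0\}$ has $|A_i\cap K|>\tau$, so condition 3 gives $|O|\le N/n^4$.

*The effect of adding $j$.* Passing from $I$ to $I'$ increases each $w_v$ by at most $8q/N$. It therefore increases each $o_i$ by at most $8nq/N$, and only for $i\in O$. The total increase of all the $o_i$ is at most $8q/n^3\le1/n$. Consequently,

$$\sigma_v(I')-\sigma_v(I)\le\frac{2q}{N}\Big(\mathbf 1[v\in A_j]\,\big(1-o_j(I')\big)+\frac1n\Big).$$

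The value $z_v$ can change only if $z_v(I')>0$. In that case $\rho_v(I')\ge3/4-|O|/|N_v|\ge1/2$, so $w_v(I')=1$. If $o_j(I')<1$, then $A_j$ contains at most $\tau+1$ such elements. Hence

$$\sum_v\big(z_v(I')-z_v(I)\big)\le\frac{8q}{N}(\tau+2).$$

Since $\Pr[v\in B]\le2/q$, this proves (5).

*Building a cut for $B$.* Let $X_i$ be the source side of a cut attaining $h_G(A_i)$. Label each node $x$ of $G$ by $I_x=\{i:x\in X_i\}$. Then $I_s=[N]$, $I_t=\emptyset$, and $I_v=N_v$ for $v\in V$.

For every $\theta\in(0,1)$, the set $\{x:\phi_B(I_x)>\theta\}$ contains $B+s$ and avoids $t$. Let $c_{xy}$ denote the edge capacities. Averaging over $\theta$ and using monotonicity of $\phi_B$,

$$\min_{S\supseteq B}h_G(S)\le\sum_{(x,y)}c_{xy}\max\{0,\phi_B(I_x)-\phi_B(I_y)\}\le\sum_{(x,y)}c_{xy}\big(\phi_B(I_x)-\phi_B(I_x\cap I_y)\big).$$

By (5), the expectation of the right side is at most

$$\frac{16\tau+632}{N}\sum_{(x,y)}c_{xy}\,|I_x\setminus I_y|=(16\tau+632)\,\mathbb E\big[h_G(A_i)\big].\qquad∎$$

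### B.4 Matroids and symmetric functions

**Proof of Theorem 8.** We use the construction of Balcan and Harvey [2], and prove the version we need. For large $n$, set

$$N=n^7,\quad b=\lceil7\log_2n\rceil+3,\quad\ell=\Big\lfloor\Big(\frac{n}{11b}\Big)^{1/3}\Big\rfloor,\quad a=b\ell,\quad q=11\ell^2,\quad\tau=\lceil\log_2n\rceil.$$

Let $V$ consist of $a$ blocks of size $q$, so that $|V|\le n$. Draw $A_1,\dots,A_{2N}$ independently, each by choosing one uniformly random element from every block. Write $A_J=\bigcup_{j\in J}A_j$.

*Properties of the family.* With probability at least $2/3$,

$$|A_J|\ge(a-b)|J|\qquad\text{whenever }|J|\le2\ell.\tag{6}$$

To see this, fix $J$ of size $j$ and reveal its $aj$ choices in turn. Each choice repeats an earlier element with conditional probability at most $2\ell/q$. The probability of at least $bj$ repeats is therefore at most

$$\binom{aj}{bj}\Big(\frac{2\ell}{q}\Big)^{bj}\le\Big(\frac{2e\ell^2}{q}\Big)^{bj}\le2^{-bj}.$$

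A union bound over $J$ gives failure probability at most $\sum_{j\ge1}(2N2^{-b})^j\le1/3$.

By Chernoff bounds, with probability $1-o(1)$ both halves of the family satisfy conditions 1 and 2 of Lemma 7. For condition 3, fix $K$ with $|K|\le q$. Then $|A_i\cap K|$ is a sum of independent indicators with mean at most one, so it exceeds $\tau$ with probability at most $1/\tau!\le n^{-4}/2$. Thus condition 3 fails for $K$ in the first half with probability at most $e^{-n^3/6}$. There are at most $2^n$ choices of $K$. We may therefore fix a family with all of these properties.

*The matroid.* For $J\subseteq[N]$, let

$$\Phi(S,J)=|S\cup A_J|-(a-2b)|J|,\qquad f(S)=\min\Big\{a,\ \min_{J\subseteq[N],\,|J|\le\ell}\Phi(S,J)\Big\}.$$

The function $\Phi$ is jointly submodular in $(S,J)$, being a coverage function minus a modular function. By (6), $\Phi(S,J)\ge b|J|$ whenever $|J|\le2\ell$. For $\ell<|J|\le 2\ell$ this exceeds $a$, so $f(S)\le\Phi(S,J)$ holds for all $|J|\le2\ell$.

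The function $f$ is monotone and integer-valued, with $0\le f(S)\le|S|$. If $f(S)=a$ or $f(T)=a$, the submodular inequality for $S,T$ follows from monotonicity. Otherwise $f(S)=\Phi(S,J)$ and $f(T)=\Phi(T,J')$ for some $|J|,|J'|\le\ell$, and

$$f(S)+f(T)\ge\Phi(S\cup T,J\cup J')+\Phi(S\cap T,J\cap J')\ge f(S\cup T)+f(S\cap T).$$

Hence $f$ is a matroid rank function.

For $i\le N$, taking $J=\{i\}$ gives $f(A_i)\le2b$. For $i>N$ we have $\Phi(A_i,\emptyset)=a$. For nonempty $J\subseteq[N]$ with $|J|\le\ell$, applying (6) to $J+i$ gives $\Phi(A_i,J)\ge a-b+b|J|\ge a$. So $f(A_i)=a$ for $i>N$.

*The lower bound.* Let $G$ be an $\alpha$-reduction of $f$, and let $B$ be uniform on $A_{N+1},\dots,A_{2N}$. Since $f$ is monotone, $h_G(S)\ge a$ for every $S\supseteq B$. Lemma 7 gives $a\le(16\tau+632)\cdot2b\alpha$, and therefore

$$\alpha\ge\frac{\ell}{32\tau+1264}=\Omega\Big(\frac{n^{1/3}}{\log^{4/3}n}\Big).$$

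*The symmetric function.* Add a new element $v_0$, and take complements in $V+v_0$. Define $f^*(S)=f(S)$ if $v_0\notin S$, and $f^*(S)=f(\overline S)$ otherwise. This function is symmetric and vanishes on $\emptyset$.

If $S$ and $T$ both contain $v_0$ or both avoid it, the submodular inequality is inherited from $f$. If only $S$ contains $v_0$, monotonicity of $f$ gives $f^*(S\cap T)\le f^*(T)$ and $f^*(S\cup T)\le f^*(S)$. So $f^*$ is submodular. Merging $v_0$ into $t$ turns any $\alpha$-reduction of $f^*$ into an $\alpha$-reduction of $f$, so the same lower bound applies. ∎
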